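# Counting Bellman Error Basis Functions in Locally Interacting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Bellman error basis functions are needed to evaluate a system whose components are updated one at a time from their neighbors. We show that this number is bounded independently of the number of components, although value iteration slows down in proportion to it. On lattices, the worst-case number is exponential in the horizon if and only if the dimension is at least three.

## 1. Introduction

Large Markov chains are often assembled from small parts, such as machines in a network or agents on a grid. When the parts act asynchronously, each transition changes only one of them. Looking $h$ updates per part ahead in a system of $N$ parts then requires a discount factor with $1-\gamma\approx 1/(Nh)$. Every guarantee that rests on contraction by $\gamma$ deteriorates as the system grows.

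Parr et al. (2007) generate features by repeatedly adding the Bellman error of the current linear fixed point to the basis. They prove that these Bellman Error Basis Functions (BEBFs) tighten an approximation bound at least as fast as value iteration does. Later work identified the span of the BEBFs with a Krylov space (Petrik, 2007; Parr et al., 2008) and obtained faster rates for reversible chains from spectral information (Xia & Wainwright, 2022). These results do not say whether a larger system really needs more features.

Our main contribution is to show that the number of features saturates, and that the level at which it saturates depends on the geometry of the system. For accuracy $\epsilon$ and $t=h\log(1/\epsilon)$, the worst case over systems of all sizes is as follows.

| Class of systems | Number of BEBFs |
|---|---|
| Bounded-degree graphs, or lattices of dimension $d\ge3$ | $\exp(\Theta(t))$ |
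| Lattices of dimension $d\le2$ | $\exp(O(t/\log t))$ |
| Reversible, on bounded-degree graphs | $O(h\log^2(1/\epsilon))$ |

The upper bounds assume neither mixing nor weak coupling, and they do not depend on how many values a component can take. The lower bound applies to every choice of weights on the features. Most of the work lies in separating the first two rows.

## 2. Formal Framework and Notation

A *local chain* has a finite set $\Lambda$ of $N$ sites, each holding a value from a finite set. The sites form a graph in which the closed neighborhood $\mathcal N(x)$ of each site has at most $D$ elements. A kernel $P_x$ redraws the value at $x$ from a distribution that depends only on the values in $\mathcal N(x)$. Transitions and rewards are

$$P=\frac1N\sum_xP_x,\qquad R=\sum_xR_x,\qquad \sum_x\|R_x\|_\infty\le1,$$

where $R_x$ depends only on the values in $\mathcal N(x)$. This is the uniformized form of a continuous time Bayesian network (Nodelman et al., 2002). The chain is *$d$-dimensional* if $\Lambda\subset\mathbb Z^d$ and $\mathcal N(x)=\{y\in\Lambda:|x-y|\le1\}$, where $|\cdot|$ is the maximum norm.

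Let $\rho$ be any stationary distribution, and let $\|\cdot\|$ and $(f\cdot g)$ be the $\rho$-weighted $L_2$ norm and inner product. We define the *horizon*, its reciprocal, and the *generator* by

$$h=\frac{\gamma}{(1-\gamma)N},\qquad \lambda=\frac1h,\qquad L=\sum_x(P_x-I).$$

We assume $h\ge1$. The semigroup $e^{tL}$ describes the process in which each site is updated whenever its own rate-one Poisson clock rings. For $t\ge0$ it is non-expansive in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

The Bellman operator is $TV=R+\gamma PV$. Since $I-\gamma P=(1-\gamma)(I-hL)$, its fixed point satisfies

$$(1-\gamma)V^*=(I-hL)^{-1}R.$$

The BEBFs start from $\phi_1=R$. Given $\phi_1\ldots\phi_k$, let $\Pi_k$ be the orthogonal projection onto their span, solve $\hat V_k=\Pi_kT\hat V_k$, and set $\phi_{k+1}=T\hat V_k-\hat V_k$. We measure errors on the scale of the reward:

$$\mathcal E_k=(1-\gamma)\|V^*-\hat V_k\|,\qquad \mathcal D_k=(1-\gamma)\|V^*-\Pi_kV^*\|\le\mathcal E_k .$$

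Let $\mathcal K_k=\mathrm{span}\{R,LR,\ldots,L^{k-1}R\}$. By induction, $\phi_{k+1}$ lies in $\mathcal K_{k+1}$ and is orthogonal to $\mathcal K_k$. The first $k$ BEBFs therefore span $\mathcal K_k$, unless one of them vanishes and $V^*$ has already been found.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

## 3. Basis Expansion in Local Chains

Theorem 3.4 of Parr et al. (2007) gives $\mathcal D_{k+1}\le\gamma\mathcal D_k$, which guarantees little until $k$ is of order $Nh$. This leaves two questions:

- Does $\mathcal E_k$ tend to zero uniformly in $N$?
- If so, what determines the rate?

Section 3.1 answers the first, and Sections 3.2 and 3.3 address the second.

### 3.1. Bounds Independent of System Size

The usual comparison of $\mathcal E_k$ with $\mathcal D_k$ loses a factor $1/\sqrt{1-\gamma^2}$, which grows with $N$. Comparing with the smallest Bellman error in the span avoids this loss.

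**Lemma 3.1** *For any real $R$ and any complex polynomial $p$ of degree at most $k$ with $p(\lambda)=1$, we have $\mathcal E_k\le\|p(L)R\|$. In particular, $\mathcal E_k\le\|R\|$.*

**Proof:** Taking real parts of the coefficients, we may assume that $p$ is real. Let $A=I-hL$, so that $(g\cdot Ag)\ge\|g\|^2$. Put $B_1=A^{-1}$, and let $B_2f$ be the unique $g\in\mathcal K_k$ with $Ag-f\perp\mathcal K_k$.

Both operators satisfy $\|B_if\|^2\le(B_if\cdot f)$. This is equivalent to $\|B_if-f/2\|\le\|f\|/2$, so $B_1-B_2$ has norm at most one. It also annihilates $A\mathcal K_k$. Write $p(z)=1-(1-hz)q(z)$ with $\deg q<k$. Then

$$\mathcal E_k=\|(B_1-B_2)R\|=\|(B_1-B_2)p(L)R\|\le\|p(L)R\|.\qquad∎$$

After $j$ backups, a local reward is a mixture of functions of $O(j)$ sites each, and only updates at those sites affect them. A step of length about $1/j$ is then as safe as the step of length $1/N$ taken by value iteration. The same observation underlies adaptive uniformization (van Moorsel & Sanders, 1994).

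**Theorem 3.2** *Every local chain satisfies $\mathcal E_k\le(k+1)^{-1/(Dh)}$.*

**Proof:** Let $\mathcal C_j$ be the convex hull of the functions that are bounded by one and depend on at most $Dj$ sites. Then $R\in\mathcal C_1$. If $f$ is such a function and depends on the set $S$, then $P_xf=f$ for $x\notin S$, so

$$\Big(I+\frac L{Dj}\Big)f=\Big(1-\frac{|S|}{Dj}\Big)f+\frac1{Dj}\sum_{x\in S}P_xf\in\mathcal C_{j+1}.$$

Apply Lemma 3.1 with $p(z)=\prod_{j=1}^k\frac{1+z/(Dj)}{1+\lambda/(Dj)}$. Since $1+\lambda/(Dj)\ge(1+1/j)^{\lambda/D}$, we obtain $\|p(L)R\|_\infty\le(k+1)^{-\lambda/D}$. ∎

The same count gives $L\mathcal C_j\subset2Dj\,\mathcal C_{j+1}$. Hence real or complex $f\in\mathcal C_1$ satisfy the standard estimates

$$\|L^jf\|_\infty\le(2D)^jj!,\qquad \|e^{zL}f\|_\infty\le2\quad\text{if }\operatorname{dist}(z,[0,\infty))\le\frac1{4D}. \tag{1}$$

The second follows from the first by writing $e^{zL}=e^{sL}e^{(z-s)L}$ with $s\ge0$. For reversible chains, the first already yields a much better rate.

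**Corollary 3.3** *If $P$ is reversible with respect to $\rho$, then $\mathcal E_k\le4\exp\big(-\sqrt{k/(8Dh)}\big)$.*

**Proof:** Let $\mathsf T_k$ be the Chebyshev polynomial, $M=8Dk$, and $q(z)=\mathsf T_k(1+2z/M)$. For $z\le0$ we have $|q(z)|\le1+(4|z|/M)^k$. As $L$ is self-adjoint and nonpositive, Eq. (1) gives $\|q(L)R\|\le1+(4/M)^k\|L^kR\|\le2$. Also,

$$q(\lambda)=\cosh\big(2k\sinh^{-1}\sqrt{\lambda/M}\big)\ge\tfrac12\exp\big(k\sqrt{\lambda/M}\big).$$

Apply Lemma 3.1 to $q/q(\lambda)$. ∎

Without reversibility, we use the behavior of $e^{zL}R$ at complex times. The next lemma says that a wider region of control requires fewer features. Its method, resummation by a conformal map, is classical (see Eiermann et al., 1985).

**Lemma 3.4** *Let $w$ be positive and continuous on $[0,t]$, let $G$ be the union of the discs $\{|z-s|<w(s)\}$ for $s\in[0,t]$, and let $H=\int_0^tds/w(s)$. Suppose that $R$ is any reward with $\|R\|\le1$, and that $\|e^{zL}R\|\le B$ and $|e^{\lambda z}|\le B$ on $G$. Then $\mathcal E_k\le3e^{-\lambda t}$ for $k\ge e^{2H}(2H+\log 2B)$.*

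**Proof:** The domain $G$ is bounded and simply connected. Let $\varphi$ map it conformally onto the unit disc with $\varphi(0)=0$. The Schwarz–Pick lemma gives $|\varphi'(s)|\le(1-|\varphi(s)|^2)/w(s)$, so $|\varphi(t)|\le\tanh H\le1-e^{-2H}$.

Expand $\exp(\xi\varphi^{-1}(u))=\sum_ja_j(\xi)u^j$. Because $\varphi^{-1}(0)=0$, each $a_j$ is a polynomial of degree at most $j$. Cauchy's estimates give $\|a_j(L)R\|\le B$ and $|a_j(\lambda)|\le B$.

Let $q=\sum_{j\le k}\varphi(t)^ja_j$. In both series the omitted terms contribute at most $Be^{2H}\exp(-ke^{-2H})\le\frac12$. Thus $\|q(L)R\|\le\|e^{tL}R\|+\frac12\le\frac32$ and $|q(\lambda)|\ge e^{\lambda t}/2$. Apply Lemma 3.1 to $q/q(\lambda)$. ∎

A reward that averages over all sites may fluctuate only on the scale $N^{-1/2}$. BEBFs resolve this finer scale too. Write $\mathrm{osc}_y(f)$ for the largest change in $f$ caused by changing site $y$.

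**Corollary 3.5** *Suppose that $\mathrm{Var}_\rho f\le\kappa\sum_y\mathrm{osc}_y(f)^2$ for all $f$, as holds for product distributions with $\kappa=1/4$. If $R$ has mean zero and $\sigma^2=\sum_x\|R_x\|_\infty^2$, then $\mathcal E_k\le6D\sqrt\kappa\,\sigma\,k^{-1/(17D^2h)}$.*

**Proof:** The function $L^jR_x$ depends only on the ball of radius $j+1$ about $x$, and such balls have at most $D^{j+1}$ sites. Eq. (1) and Cauchy–Schwarz give $\|L^jR\|\le M(2D^2)^jj!$ with $M=2D\sqrt\kappa\,\sigma$.

Put $t=(\log k)/(17D^2)$. If $t<1$, the claim follows from $\mathcal E_k\le M$. Otherwise, apply Lemma 3.4 to $R/M$ with $w=1/(4D^2)$ and $B=2e^t$. ∎

### 3.2. Two Dimensions

In the plane, the strip in Eq. (1) widens logarithmically as time passes.

**Lemma 3.6** *There is an absolute constant $b>0$ such that every two-dimensional local chain satisfies $\|e^{zL}R\|_\infty\le e^{C(1+t)}$ whenever $t=\operatorname{Re}z\ge0$ and $|\operatorname{Im}z|\le b\log(1+t)$.*

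**Proof:** It suffices to treat a function $f$ that is bounded by one and depends only on $\mathcal N(x_0)$. Write $z=\int_0^t\zeta(s)\,ds$, where $\zeta(s)=1+i\beta/(1+s)$ and $|\beta|\le b\le1$.

*A growth process.* Let $S(0)=\mathcal N(x_0)$. Each $x\in S$ rings at rate one, and $S$ is then replaced by $S\cup\mathcal N(x)$. This is a growth model of the kind introduced by Richardson (1973). If the rings up to time $s$ are $(s_1,x_1),\ldots,(s_n,x_n)$, set

$$F(s)=\exp\Big(-\int_0^s(\zeta-1)|S|\Big)\prod_{l=1}^n\zeta(s_l)\;P_{x_n}\cdots P_{x_1}f .$$

The function $F(s)$ depends only on the sites in $S(s)$. Therefore

$$\frac d{ds}\mathbb EF=\mathbb E\Big[-(\zeta-1)|S|F+\sum_{x\in S}(\zeta P_xF-F)\Big]=\zeta L\,\mathbb EF,$$

and $\mathbb EF(t)=e^{zL}f$. Since $\zeta-1$ is imaginary,

$$\|e^{zL}f\|_\infty\le\mathbb E\prod_{s_l\le t}|\zeta(s_l)|. \tag{2}$$

*A potential.* For $y\in\mathbb Z^2$, define a smoothed distance to $S$ by

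$$r_y=\log(9/Z_y),\qquad Z_y=\sum_{x\in S}e^{-|x-y|}.$$

Since $\sum_{x\in\mathbb Z^2}e^{-|x|}<9$, we have $r_y>0$ everywhere, and $r_y<3$ on $S$. A ring at $x$ adds at most eight sites and raises $Z_y$ by at most $22e^{-|x-y|}$. The resulting decrease $d_{xy}$ in $r_y$ is at most $\log(1+22e^{-|x-y|}/Z_y)$, so

$$d_{xy}\le4\min\big(1,e^{r_y-|x-y|}\big),\qquad\sum_{x\in S}d_{xy}\le22. \tag{3}$$

For constants $a>0$ and $M\ge1$ to be chosen, put

$$u=M(1+s),\qquad v_y=u+r_y,\qquad\tau_y=v_y+\sqrt{uv_y},\qquad g(\tau)=\tau^{-2}e^{-\tau/(1+t)},$$

$$\Psi(S,s)=a\sum_y\int_{\tau_y}^\infty g(\tau)\,d\tau,\qquad Q=\sum_yg(\tau_y)\sqrt{v_y/u}.$$

Both sums converge exponentially fast. Since $\partial_s\tau_y\ge\frac M2\sqrt{v_y/u}$,

$$\partial_s\Psi\le-\tfrac M2aQ. \tag{4}$$

*Jumps of the potential.* A ring at $x$ lowers $\tau_y$ by at most $\frac32d_{xy}\le6$, and $\tau_y$ remains at least one. The increase in $\Psi$ therefore satisfies

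$$\Delta_x\le C_1a\sum_yg(\tau_y)d_{xy},\qquad C_1=49e^6.$$

For $j\ge0$, let $\Delta_{x,j}$ be the part of the right side coming from points with $2^ju\le v_y<2^{j+1}u$. By Eq. (3),

$$\Delta_{x,j}\le\frac{4C_1a}{(2^ju)^2}\sum_{y\in\mathbb Z^2}\min\big(1,e^{2^{j+1}u-|x-y|}\big)\le C_2a,$$

where $C_2$ does not depend on $M$. This is the step that requires two dimensions: the volume of a ball cancels the denominator.

Choose $a$ so that $e^{C_2a}=\sqrt2$. Telescoping gives

$$e^{\Delta_x}-1\le\sum_j\Delta_{x,j}\,e^{\Delta_{x,0}+\cdots+\Delta_{x,j}}\le\sum_j2^{(j+1)/2}\Delta_{x,j}.$$

In the $j$th class, $2^{j/2}\le\sqrt{v_y/u}$. Summing over $x$ and using Eq. (3), we find $\sum_{x\in S}(e^{\Delta_x}-1)\le32C_1aQ$.

*A supermartingale.* Take $M=128C_1+2$. By Eq. (4) and $|\zeta|\le2$,

$$\partial_s\Psi+\sum_{x\in S}\big(|\zeta|e^{\Delta_x}-1\big)\le-aQ+\frac{b^2|S|}{2(1+s)^2}.$$

For $y\in S$ we have $\tau_y\le8M(1+s)$. Hence, for $s\le t$,

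$$Q\ge\frac{e^{-8M}|S|}{64M^2(1+s)^2}.$$

For a small absolute $b$, the drift above is therefore nonpositive, and $e^{\Psi(S(s),s)}\prod_{s_l\le s}|\zeta(s_l)|$ is a supermartingale on $[0,t]$. As $\Psi\ge0$, the right side of Eq. (2) is at most $e^{\Psi(S(0),0)}$. At time zero, $\tau_y\ge1+|y-x_0|$, so

$$\Psi(S(0),0)\le a\sum_{y\in\mathbb Z^2}\frac{e^{-(1+|y|)/(1+t)}}{1+|y|}\le8a(1+t).\qquad∎$$

It follows that the error in the plane falls faster than every power of $k$.

**Theorem 3.7** *Every local chain of dimension at most two satisfies $\mathcal E_k\le3\,k^{-c(\log\log k)/h}$ for all $k\ge3$.*

**Proof:** A one-dimensional chain is also two-dimensional. For a small absolute $c_1$, the disc about $s\ge0$ of radius $w(s)=c_1\log(2+s)$ lies in the region of Eq. (1) when $s\le2$, and in the region of Lemma 3.6 when $s\ge2$.

For $t\ge1$, Lemma 3.4 thus applies with $B=e^{Ct}$ and $H\le Ct/\log(2+t)$. It gives $\mathcal E_k\le3e^{-t/h}$ whenever $\log k\ge Ct/\log(2+t)$. For $t<1$ this bound is trivial. The choice $t=c\log k\log\log k$ meets the condition if $c$ is small. ∎

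### 3.3. Three Dimensions

In three dimensions, Theorem 3.2 is sharp up to constants, simultaneously in $k$ and $h$.

**Theorem 3.8** *For every $h\ge1$ and $k\ge1$, there are a three-dimensional local chain with horizon $h$ and a stationary distribution for which $\mathcal D_k\ge c\,k^{-C/h}$.*

We will build a chain whose reward contains a nearly undamped oscillation at each frequency $\omega$ in a wide range, with amplitude $e^{-O(1+|\omega|)}$. A function in the span of the BEBFs must handle all of these with one polynomial. Since clocks ring only at rate one, a high frequency is produced by adding the phases of about $|\omega|$ slow *timers*. The difficulty is to collect the phases while losing only a constant factor of amplitude per timer.

We describe the construction in terms of *nodes*, each with its own rate-one clock. At most 18 nodes will share a lattice point. They become one site, whose update picks one of 18 slots uniformly and updates the node in that slot, if there is one. The generator of the node process is then $\tilde L=18L$, and

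$$(1-\gamma)V^*=\mu(\mu-\tilde L)^{-1}R,\qquad\mu=18/h.$$

**Timers.** Fix large integers $m$ and $A$, and put $n=8^m$ and $Q=4^m2^n$. A timer is a rooted tree with all leaves at depth $n$. Nodes at depths $8^0,\ldots,8^{m-1}$ have four children, and the other internal nodes have one. A leaf counts its own rings modulo $AQ$. When an internal node rings, it copies the full states of its children. It retains its two most recent copies.

The root thus holds $Q$ counter readings, one for each leaf $\ell$ and each $\sigma\in\{1,2\}^n$. To find the age $\tau_{\ell\sigma}(t)$ of a reading held at time $t$, go back to the $\sigma_1$th most recent ring of the root. From that time, go back to the $\sigma_2$th most recent ring of the next node toward $\ell$, and so on. We run all clocks on the whole real line, so the law of these ages does not depend on $t$.

For a uniformly chosen reading, the age is a sum of $n$ independent increments with mean $3/2$ and variance $7/4$. The average age is far more concentrated. We show this by a two-walker computation of the kind used for the random average process (Ferrari & Fontes, 1998).

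**Lemma 3.9** *The average age $\bar\tau(t)=Q^{-1}\sum_{\ell,\sigma}\tau_{\ell\sigma}(t)$ has variance at most $C$, uniformly in $m$.*

**Proof:** The variance equals the covariance of the ages of two readings chosen independently and uniformly. Condition on their leaves, which does not affect the means, and suppose that their paths share $r$ internal nodes. Reveal the clocks and the entries of $\sigma$ one depth at a time. The centered increments are martingale differences, so the covariance is the sum of the expected conditional covariances at each depth. Only the first $r$ terms can be nonzero.

Let $\Delta_j$ be the distance between the two accumulated ages after $j<r$ steps, and condition on $\Delta_j=\Delta$. Going backward from the position of the older walker, let $E_1,E_2$ be the next two gaps of the shared clock. The older walker's increment is $E_1$ or $E_1+E_2$, with equal probability. For the other walker there are three cases:

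- Its increment is $\Delta+E_1$, with probability $(1+\Delta)e^{-\Delta}/2$.
- Its increment is $\Delta+E_1+E_2$, with probability $e^{-\Delta}/2$.
- Otherwise, its increment is less than $\Delta$ and independent of $E_1,E_2$.

The conditional covariance is therefore $(5/4+\Delta/2)e^{-\Delta}$.

The walkers exchange order with probability $e^{-\Delta}/4$, and the overshoot is then $E_2$. Their signed distance is a martingale, so the conditional mean of $\Delta_{j+1}-\Delta_j$ is $e^{-\Delta}/2$. Hence

$$\sum_{j<r}\mathbb Ee^{-\Delta_j}=2\,\mathbb E\Delta_r\le C\sqrt r .$$

Since $(1+\Delta)e^{-\Delta}\le(1+\log r)(e^{-\Delta}+1/r)$, the covariance given the leaves is at most $C\sqrt r\,(1+\log r)$.

The two paths agree on exactly their first $j$ branch choices with probability at most $4^{-j}$, and then $r\le8^j+1$. The series $\sum_j(1+j)8^{j/2}4^{-j}$ converges. ∎

**Placing the timers.** For $J\ge0$, place timer roots at the points $(x,y,0)$ with $0\le x,y<8^J$ such that every base-8 digit of $y$ is 0 or 1. There are $16^J$ such points.

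Within a timer, the first coordinate is constant and the height equals the depth. Label the four branches at depth $8^j$ by $\eta_j\in\{0,2,4,6\}$. Between depths $8^j$ and $8^{j+1}$, a branch increases its second coordinate by one on each of its first $\eta_j8^j$ steps.

At height $8^j$ the second coordinate is $y+\sum_{l<j}\eta_l8^l$. No carries occur, so this number determines $y$ and $\eta_0,\ldots,\eta_{j-1}$. At intermediate heights, a node is determined by its position and its current branch label. Thus at most four timer nodes share a point.

**Collecting the readings.** A *block of level $j$* is a nonempty intersection of the set of roots with an aligned square of side $8^j$. For $1\le j\le J$ there are $16^{J-j}$ such blocks, each made of 16 blocks of level $j-1$.

Give each block a head node at the lowest corner of its square, at height $-j$. The heads of level zero are the timer roots. Join each head of level $j\ge1$ to its 16 subordinate heads by 16 separate paths, each a shortest path of at most $8^j$ nodes inside its square at height $-j$. At most 17 of these *collector* nodes share a point. When a collector node rings, it overwrites its state with a copy of its children's states.

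We now have a tree $\mathcal T_J$ in which parents and children are at lattice distance at most one. Let $n_v$ be the number of timers that descend from a collector node $v$. Level $j$ has at most $17\cdot16^J2^{-j}$ collector nodes, each with $n_v\le16^j$. Therefore

$$\sum_v\log(1+n_v)\le C\,16^J. \tag{5}$$

For $\theta\in(2\pi/A)\mathbb Z$, the following is a well-defined function of the state of the top node:

$$\chi_\theta=\exp\Big(\frac{i\theta}Q\times\text{the sum of all }16^JQ\text{ readings}\Big).$$

To obtain a stationary process $X_t$, let leaf $\ell$ hold $U_\ell+W_\ell(t)$ modulo $AQ$. Here the $U_\ell$ are uniform and independent of each other and of the clocks, and $W_\ell$ is the leaf's two-sided counting process, normalized by $W_\ell(-3n/2)=0$. The other states are determined by tracing copies backward. Let $\rho$ be the law of $X_0$.

**Lemma 3.10** *There are absolute constants $\theta_0\in(0,1]$ and $C_3$ with the following property. Fix $J$, $A$ and $\theta\in(2\pi/A)\mathbb Z$ with $|\theta|\le\theta_0$, and put $\omega=16^J\theta$ and $a_J=\exp(-C_316^J)$. For each $m$ there is a function $u_\theta$ of the state of $\mathcal T_J$, with $|u_\theta|\le1$, such that*

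$$\lim_{m\to\infty}\mathbb E_\rho\big[u_\theta\;g(\tilde L)\chi_\theta\big]=a_J\,g(i\omega)$$

*whenever $g$ is a polynomial or $g(z)=\mu/(\mu-z)$.*

**Proof:** For one timer, define

$$Y(t)=Q^{-1}\sum_{\ell,\sigma}W_\ell\big(t-\tau_{\ell\sigma}(t)\big),\qquad Y^\circ(t)=t+3n/2-\bar\tau(t).$$

Given the internal clocks, $Y-Y^\circ$ is an average of $4^m$ independent centered variables, one per leaf. By Jensen's inequality, the variance for leaf $\ell$ is at most the average over $\sigma$ of $|t+3n/2-\tau_{\ell\sigma}(t)|$. Hence

$$\mathbb E\big(Y(t)-Y^\circ(t)\big)^2\le4^{-m}\big(|t|+2\cdot8^{m/2}\big)\longrightarrow0. \tag{6}$$

At time $t$, the top node holds the state that the root of timer $\alpha$ had at some time $t_\alpha$. These times depend only on the collector clocks and have finite means, and their laws do not depend on $m$. We have

$$\chi_\theta(X_t)=\Theta\exp\Big(i\theta\sum_\alpha Y_\alpha(t_\alpha)\Big),\qquad\Theta=\exp\Big(i\theta4^{-m}\sum_\ell U_\ell\Big).$$

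By Eq. (6), replacing each $Y_\alpha$ by $Y_\alpha^\circ$ changes $\mathbb E[\bar\Theta\chi_\theta(X_t)]$ by $o(1)$.

After this replacement, the expectation can be computed exactly. Let $\psi_v(t)$ be the corresponding expectation for the subtree rooted at $v$. At a timer root,

$$\psi_v(t)=e^{i\theta t}\varphi,\qquad\varphi=\mathbb Ee^{-i\theta(\bar\tau-3n/2)}.$$

By Lemma 3.9, $\operatorname{Re}\varphi\ge1-C\theta^2\ge\frac12$ if $\theta_0$ is small. At a collector node, the time since the last ring is exponential and the child subtrees are independent, so

$$\psi_v(t)=\int_0^\infty e^{-s}\prod_{v'\text{ child of }v}\psi_{v'}(t-s)\,ds.$$

By induction, the top node has $\psi(t)=\Gamma e^{i\omega t}$, where

$$\Gamma=\varphi^{16^J}\prod_v(1+i\theta n_v)^{-1}.$$

Eq. (5) gives $|\Gamma|\ge a_J$ for a suitable $C_3$.

Set $u_\theta=(a_J/\Gamma)\,\mathbb E[\bar\Theta\mid X_0]$. Since $\Theta$ is determined by $X_{-3n/2}$, the Markov property gives

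$$\mathbb E_\rho\big[u_\theta\,e^{t\tilde L}\chi_\theta\big]\longrightarrow a_Je^{i\omega t}\qquad(t\ge0).$$

Integrating against $\mu e^{-\mu t}$ proves the claim for $\mu/(\mu-z)$, by dominated convergence. Since $\chi_\theta$ depends on one site, Eq. (1) bounds the left sides uniformly on a fixed complex disc about $t=0$. By Vitali's theorem their derivatives at zero converge, which proves the claim for polynomials. ∎

It remains to show that one polynomial cannot fit all of these frequencies. We use standard facts about harmonic measure (Ransford, 1995).

**Lemma 3.11** *There is a probability distribution $\nu$ with a density on $[-\mu k,\mu k]$ such that, for all $\beta\ge0$ and all polynomials $q$ of degree less than $k$,*

$$\int\Big|\frac\mu{\mu-i\omega}-q(i\omega)\Big|^2e^{-\beta|\omega|}\,d\nu(\omega)\ge\exp\big(-2-\pi-\beta\mu(1+\log k)\big).$$

**Proof:** Let $\nu$ be the harmonic measure, seen from $\mu$, of the complement of the segment $[-i\mu k,i\mu k]$. The Green function $\mathcal G$ of this domain with pole at infinity has $\mathcal G(\mu)=\sinh^{-1}(1/k)\le1/k$.

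The polynomial $p(z)=1-(1-z/\mu)q(z)$ has degree at most $k$, so $\log|p|-k\mathcal G$ is subharmonic off the segment and bounded above near infinity. As $p(\mu)=1$, we get $\int\log|p(i\omega)|\,d\nu\ge-1$.

The domain contains the right half-plane, whose harmonic measure is the Cauchy distribution of scale $\mu$. Monotonicity in the domain, applied to $[-is,is]$ for $0<s<\mu k$, gives $\nu(|\omega|>s)\le\mu/s$. Consequently,

$$\int|\omega|\,d\nu\le\mu(1+\log k),\qquad\int\log(1+\omega^2/\mu^2)\,d\nu\le\pi.$$

The integrand in the statement is $|p(i\omega)|^2(1+\omega^2/\mu^2)^{-1}e^{-\beta|\omega|}$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.8:** Choose $J_0\ge0$ with $\theta_016^{J_0}\ge\mu k$. Place independent trees $\mathcal T_0,\ldots,\mathcal T_{J_0}$ in disjoint regions of $\mathbb Z^3$.

At the top point of $\mathcal T_J$, add one node holding a label $(\theta,\xi)$ that never changes. Under $\rho$, the label is independent of everything else and is generated by drawing $\omega$ from $\nu$. If $|\omega|\le\theta_016^J$, then $\theta$ is $\omega/16^J$ rounded toward zero to a multiple of $2\pi/A$, and $\xi$ is uniform on $\{\pm1,\pm i\}$. Otherwise $\theta=\xi=0$. The reward is

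$$R=\sum_{J=0}^{J_0}2^{-J-1}R_J,\qquad R_J=\operatorname{Re}(\xi\chi_\theta)\ \text{ on }\mathcal T_J.$$

This is a three-dimensional local chain, and we choose $\gamma$ so that its horizon is $h$.

For a real polynomial $q$ of degree less than $k$, let $g(z)=\mu/(\mu-z)-q(z)$. Then $\mathcal D_k^2\ge\min_q\|g(\tilde L)R\|^2$. The functions $g(\tilde L)R_J=\operatorname{Re}(\xi\,g(\tilde L)\chi_\theta)$ are independent and have mean zero. Averaging over $\xi$ and using $|u_\theta|\le1$ gives

$$\|g(\tilde L)R\|^2\ge\frac12\sum_J4^{-J-1}\,\mathbb E_{\rm label}\Big[\mathbf 1_{\xi\ne0}\,\big|\mathbb E_\rho[u_\theta\,g(\tilde L)\chi_\theta]\big|^2\Big]. \tag{7}$$

The right side is a quadratic function of the $k$ coefficients of $q$. Let $m\to\infty$ and then $A\to\infty$. By Lemma 3.10, this function converges coefficientwise to

$$\frac12\sum_J4^{-J-1}a_J^2\int_{|\omega|\le\theta_016^J}|g(i\omega)|^2\,d\nu(\omega). \tag{8}$$

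The quadratic part of (8) is positive definite, so the minima over $q$ converge as well.

For each $\omega$, retain only the smallest $J$ with $|\omega|\le\theta_016^J$. It satisfies $16^J\le1+16|\omega|/\theta_0$. Thus (8) is at least

$$\int|g(i\omega)|^2e^{-C(1+|\omega|)}\,d\nu(\omega).$$

By Lemma 3.11 and $\mu=18/h\le18$, this is at least $ck^{-C/h}$. Sufficiently large finite values of $A$ and $m$ therefore give the required chain. ∎

The frozen labels make this chain reducible, but that is inessential. If each label is redrawn from its own distribution with a small probability when its node rings, then $\rho$ becomes the unique stationary distribution. The bound persists by continuity, since Eq. (7) shows that $R,\ldots,\tilde L^{k-1}R$ are linearly independent. Adding a constant feature does not help either, because $V^*$ and all functions in $\mathcal K_k$ have mean zero.

Let $K_d(h,\epsilon)$ be the least $k$ such that $\mathcal E_k\le\epsilon$ for all $d$-dimensional local chains with horizon $h$. Theorems 3.2, 3.7 and 3.8 combine to give our main conclusion.

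**Corollary 3.12** *There is an absolute $\epsilon_0>0$ such that, for $h\ge1$, $0<\epsilon\le\epsilon_0$ and $t=h\log(1/\epsilon)$,*

$$\log K_d(h,\epsilon)\le\frac{Ct}{\log t}\quad(d\le2),\qquad ct\le\log K_d(h,\epsilon)\le3^dt\quad(d\ge3).$$

### 3.4. Comparison with Value Iteration and Other Krylov Bounds

Starting from zero, $k$ steps of value iteration produce a function $V$ with $(1-\gamma)\|V\|_\infty\le k/(Nh)$. Whenever $(1-\gamma)\|V^*\|$ is of order one, value iteration therefore needs order $Nh$ steps. By Theorem 3.2, the advantage of BEBFs in iteration count grows without bound as the system grows.

For reversible chains, the classical Chebyshev argument on the whole spectrum gives order $\sqrt{Nh}$ features, up to logarithms. Xia and Wainwright (2022) analyze reversible chains through spectral values restricted to the complement of the current basis. Those quantities depend on the instance and the run. Corollary 3.3 needs only the degree of the graph.

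The lower bound concerns the space $\mathcal K_k$ itself. It applies equally to Bellman residual minimization over these features, and to any acceleration of value iteration that starts from zero and combines backups using scalar coefficients.

### 3.5. Comparison with Operator Growth

The closest work that we know concerns Krylov spaces of local quantum Hamiltonians. Parker et al. (2019) relate factorial estimates like Eq. (1) to linearly growing Lanczos coefficients, exponential spectral tails, and exponentially fast spreading through the Krylov basis. This is the source of our idea that an exponential spectral tail should be the hard case. Pinna et al. (2025) derive convergence rates for approximations of Green's functions, assuming such growth of the coefficients. Martinez-Azcona et al. (2026) relate that growth to the Krylov dimension needed for simulation. Our bounds assume nothing about recurrence coefficients and apply to generators that need not be normal.

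For Hamiltonians, local observables are entire functions of time in one dimension (Araki, 1969), but can have complex singularities in two (Bouch, 2015). Our collector is in the spirit of Bouch's hierarchical lattice trees. The dimension threshold here is different, however. Hamiltonian evolution is isometric, so its region of analyticity cannot widen with time. Lemma 3.6 shows that for Markov chains in the plane it always does.

The timers draw on the idea that spatial averaging can sustain collective oscillations in a noisy system (Bennett et al., 1990). For Theorem 3.8, an oscillation alone is not enough. What matters is how its amplitude depends on its frequency.

## 4. Future Work

We have not proved a matching lower bound in the plane, so the factor $\log\log k$ in Theorem 3.7 may not be optimal. The exact rates on the line and for reversible chains also remain to be determined.

The chains in Theorem 3.8 depend on $k$ and $h$, and their sites hold large amounts of data. They belong to the class covered by our upper bounds, but we do not know whether the same rate occurs with a fixed alphabet or a translation-invariant rule. Finally, we have counted exact features. The cost of representing them, and the effect of estimating them from samples, are separate questions.

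## 5. Conclusion

For asynchronous local dynamics, a number of BEBFs that depends only on the degree, the horizon and the accuracy suffices for systems of every size. In three or more dimensions, this number is $(1/\epsilon)^{\Theta(h)}$ in the worst case. In one or two dimensions it is subexponential in the horizon, and for reversible chains it is at most linear.

## References

Araki, H. (1969). Gibbs states of a one dimensional quantum lattice. *Communications in Mathematical Physics*, *14*, 120–157.

Bennett, C. H., Grinstein, G., He, Y., Jayaprakash, C., & Mukamel, D. (1990). Stability of temporally periodic states of classical many-body systems. *Physical Review A*, *41*.

Bouch, G. (2015). Complex-time singularity and locality estimates for quantum lattice systems. *Journal of Mathematical Physics*, *56*. arXiv:1011.1875.

Eiermann, M., Niethammer, W., & Varga, R. S. (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, *47*, 505–533.

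Ferrari, P. A., & Fontes, L. R. G. (1998). Fluctuations of a surface submitted to a random average process. *Electronic Journal of Probability*, *3*.

Martinez-Azcona, P., Meyer-Moelleringhof, M., del Campo, A., & Matsoukas-Roubeas, A. S. (2026). On information propagation in Krylov subspaces. arXiv:2610.03883.

Nodelman, U., Shelton, C. R., & Koller, D. (2002). Continuous time Bayesian networks. *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*.

Parker, D. E., Cao, X., Avdoshkin, A., Scaffidi, T., & Altman, E. (2019). A universal operator growth hypothesis. *Physical Review X*, *9*, 041017.

Parr, R., Li, L., Taylor, G., Painter-Wakefield, C., & Littman, M. (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *Proceedings of the Twenty-fifth International Conference on Machine Learning*.

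Parr, R., Painter-Wakefield, C., Li, L., & Littman, M. (2007). Analyzing feature generation for value-function approximation. *Proceedings of the Twenty-fourth International Conference on Machine Learning*.

Petrik, M. (2007). An analysis of Laplacian methods for value function approximation in MDPs. *Proceedings of the Twentieth International Joint Conference on Artificial Intelligence*.

Pinna, G., Lunt, O., & von Keyserlingk, C. (2025). Approximation theory for Green's functions via the Lanczos algorithm. arXiv:2505.00089.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Richardson, D. (1973). Random growth in a tessellation. *Proceedings of the Cambridge Philosophical Society*, *74*, 515–528.

van Moorsel, A. P. A., & Sanders, W. H. (1994). Adaptive uniformization. *Stochastic Models*, *10*.

Xia, E., & Wainwright, M. J. (2022). Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377.
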